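# Learning Generic Balanced Directed Block Models Down to the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse directed stochastic block models with fixed, unknown parameters, in which all groups have the same mean in- and out-degree. We give one algorithm, running in time $N^{1+o(1)}$, and determine what it learns on every such model. For generic parameters, a single unstable mode of belief propagation is enough. Above the Kesten–Stigum threshold the algorithm then finds the number of groups and estimates all group sizes and affinities with error $N^{-1/2+o(1)}$, however weak the other modes are. Its assignments are asymptotically at least as accurate as those of belief propagation run, at any smaller degree, with the true parameters and infinitesimal side information. The transfer matrix need not commute with its transpose. The result also covers generic balanced undirected models and the asymmetric planted partition. Below the threshold we prove a low-degree lower bound, and we show that learning is impossible for a family of models that includes non-commuting ones.

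## I. INTRODUCTION

A network does not come with the parameters of the model that produced it. Whoever looks for its groups must also find how many there are, how large they are and how they connect. Decelle, Krzakala, Moore and Zdeborová [1] proposed to do all of this with belief propagation (BP) and expectation-maximization. They predicted that the task becomes easy when the uninformative fixed point of BP loses stability, at the Kesten–Stigum threshold [2]. Wilinski, Mazzarisi, Tantari and Lillo [3] brought this programme to directed networks. They located the instability when the transfer matrix $T$ commutes with its transpose, and tested the prediction numerically on an asymmetric planted partition.

For undirected networks, detection above the threshold is now a theorem [4–7]. Less is known about the parameters. They can be learned down to the threshold in the symmetric planted partition [7, 8], and in general models when the degree is large [9]. At a fixed degree, spectral methods see the eigenvalues that individually exceed the threshold. The outliers of the non-backtracking matrix and of the Bethe Hessian count those eigenvalues [6, 10], and Abbe, Li and Sly [11] learn the corresponding low-rank part of the model. Just above the threshold, however, a generic model has only one nontrivial eigenvalue of this kind, whatever its number of groups. Learning the general sparse model is listed as an open problem in [12].

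Directions add a second difficulty. When $T$ and $T^\top$ do not commute, linearized BP weights a path by an ordered product of matrices that are themselves unknown. Liu, Mohanty and Raghavendra [13] found the stability criterion for non-commuting transfer matrices in a general setting. With the parameters *given*, they obtained detection and correlated vectors above it. They left open whether an algorithm that does not know the parameters can reach the threshold in general. The spectral methods of [14–16] use scalar weights on the links.

Here we resolve both difficulties for generic models with equal mean degrees. Above the threshold, all parameters can be learned in almost linear time and at almost the parametric rate. For the non-generic models we identify the coarser model that the algorithm learns. To our knowledge, the result is new for undirected networks too.

The proof uses no trace method. Weighted paths produce a space of effective dimension $o(N)$ that is correlated with the labels, and a vanishing fraction of withheld links locates the signal inside it. Counts of small trees then give access to *products* of unstable modes, and these products reveal the stable modes.

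Several ingredients are borrowed. Self-avoiding paths were used in [4], and validation on withheld links in [17]. Tree counts were used to fit block models in [18], and their relation to equitable partitions is the subject of [19]. Our diagonalization of third moments is the standard one [20]. The final use of BP follows the idea of robust reconstruction [21, 22]. The lower bounds adapt [17, 23, 24].

## II. MODEL

*Directed block models.* Each of $N$ nodes receives an independent label $t_i\in\{1,\dots,q\}$, equal to $a$ with probability $n_a>0$. Given the labels, the link $i\to j$ is present ($A_{ij}=1$) with probability $c_{t_it_j}/N$, independently over ordered pairs $i\ne j$. The parameters $(q,\mathbf n,\mathbf c)$ do not depend on $N$, and zero affinities are allowed. As in [3], the model is assumed throughout to be *balanced*:

$$\sum_b c_{ab}n_b=\sum_b c_{ba}n_b=d>0\qquad\text{for all }a. \tag{1}$$

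The mean total degree is $c=2d$.

*Stability without commutation.* Give functions of the label the inner product $\langle f,g\rangle=\sum_a n_af(a)g(a)$, and set

$$K_+f(a)=\frac1d\sum_b c_{ab}n_bf(b),\qquad K_-f(a)=\frac1d\sum_b c_{ba}n_bf(b).$$

These operators are adjoint to each other and fix the constants. The transfer matrix $T$ is the matrix of $K_+$ on the functions of mean zero, in an orthonormal basis.

For a real $k\times k$ matrix $W$ put $W_+=W$ and $W_-=W^\top$. For a word $w\in\{+,-\}^r$ put $W_w=W_{w_1}\cdots W_{w_r}$, and define $K_w$ likewise. Let

$$\Lambda(W)=\tfrac12\,\big\|W\otimes W+W^\top\otimes W^\top\big\|,\qquad \Lambda=\Lambda(T). \tag{2}$$

The map $X\mapsto WXW^\top+W^\top XW$ is self-adjoint with norm $2\Lambda(W)$, and its $r$-th power is $\sum_w W_w\otimes W_w$. The triangle inequality, and evaluation at $X=I$, give

$$(2\Lambda(W))^r\le\sum_{|w|=r}\|W_w\|_F^2\le k\,(2\Lambda(W))^r. \tag{3}$$

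The Kesten–Stigum threshold is $c\Lambda=1$. This is the form that the criterion of [13] takes here.

It follows from (3) that $\frac12\|W\|^2\le\Lambda(W)\le\|W\|^2$. The upper bound is attained when $W$ commutes with $W^\top$, which recovers the threshold of [3]. The lower bound comes from the alternating words and is attained when $W^2=0$.

*Visible groups.* Call a function $g$ of mean zero *stable* if

$$\sup_r\ d^r\sum_{|w|=r}\|K_wg\|^2<\infty .$$

The stable functions form a subspace $\mathcal S$, invariant under $K_\pm$. Its orthogonal complement $\mathcal U$ is also invariant, and is spanned by the constants and the *unstable modes*. By (3), $\mathcal U$ contains a nonconstant function exactly when $c\Lambda>1$. If $T$ commutes with $T^\top$, the unstable modes are spanned by the eigenvectors of $T^\top T$ with eigenvalue above $1/c$.

Let $\mathcal A$ be the smallest space that contains $\mathcal U$ and is closed under $K_+$, $K_-$ and pointwise products. It consists of the functions that are constant on the classes of some partition of the groups. The *visible model* has one group for each class $I$, with parameters

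$$\bar n_I=\sum_{a\in I}n_a,\qquad \bar c_{II'}=\frac1{\bar n_I\bar n_{I'}}\sum_{a\in I,\ b\in I'}n_an_bc_{ab}.$$

The model is *fully visible* if every class is a single group.

*Accuracy of belief propagation.* The neighbourhood of a node is approximated by the following tree. The root label has law $\mathbf n$. A node with label $a$ has $\mathrm{Poisson}(c_{ab}n_b)$ out-children and $\mathrm{Poisson}(c_{ba}n_b)$ in-children with label $b$, all independently.

An *$\alpha$-hint* at a node equals its label with probability $\alpha$ and is uniformly random otherwise. Let $p_r(\mathbf c,\alpha)$ be the best probability of guessing the root label from the directed tree of depth $r$, with independent hints at all nodes. BP with the true parameters attains it. The accuracy of BP with infinitesimal side information is

$$p_{\rm BP}(\mathbf c)=\inf_{\alpha>0}\ \sup_r\ p_r(\mathbf c,\alpha).$$

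## III. RESULTS

*Learning above the threshold.* Below, "with high probability" means with probability tending to one as $N\to\infty$.

**Theorem 1.** There is a randomized algorithm, whose only input is $A$, that returns parameters $(\hat q,\hat{\mathbf n},\hat{\mathbf c})$ and assignments $\hat t_i$. For every fixed balanced model, with high probability it uses $N^{1+o(1)}$ arithmetic operations and the following hold after one relabelling of the groups.

1. $\hat q$ is the number of groups of the visible model, and $\hat{\mathbf n},\hat{\mathbf c}$ are within $o(1)$ of its parameters.
2. If the model is fully visible, then $\hat q=q$, and all errors $|\hat n_a-n_a|$ and $|\hat c_{ab}-c_{ab}|$ are at most $N^{-1/2+o(1)}$.
3. If the model is fully visible, the fraction of correct assignments is at least $\sup_{0<\theta<1}p_{\rm BP}(\theta\mathbf c)-o(1)$. If also $q\ge2$ and the groups have equal sizes, this fraction exceeds $1/q$ by a positive constant.

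For $q\ge2$, the exponent in part 2 could not be improved even if the labels were given. Deleting links at random shows that $p_{\rm BP}(\theta\mathbf c)$ is nondecreasing in $\theta$. So along each ray of affinity matrices, the supremum in part 3 equals $p_{\rm BP}(\mathbf c)$ at all but countably many degrees.

**Proposition 2.** Suppose $c\Lambda>1$.

(a) For fixed $q,\mathbf n,c$, the model is fully visible unless $T$ lies in a finite union of proper linear subspaces. The same is true within the class of symmetric affinity matrices.

(b) The asymmetric planted partition of [3] is fully visible, for every odd $q$.

*Proof.* (a) Since $c\Lambda>1$, there are at least two classes. If there are fewer than $q$, then $T$ preserves the mean-zero functions that are constant on the classes, and these form a nonzero proper subspace. For each of the finitely many partitions this is a nontrivial linear condition on $T$, also among symmetric matrices.

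(b) Here $T$ is circulant. By [3, Appendix B], the largest eigenvalue of $T^\top T$ is attained at the Fourier mode of frequency $(q-1)/2$. The real and imaginary parts of that mode lie in $\mathcal U$. They separate all groups, because $(q-1)/2$ is coprime to $q$. ∎

An undirected network is handled by orienting its edges with fair coins. On graphs with $O(N)$ links, the resulting law has bounded density with respect to the directed model with half the affinities. Theorem 1 therefore applies. A generic balanced undirected model can be learned in full once its *largest* nontrivial eigenvalue $\lambda$, in absolute value, satisfies $c\lambda^2>1$.

*Below the threshold.* Let $\mathbb P$ be the law of the network, and let $\mathbb P_0$ be the directed Erdős–Rényi law with link probability $d/N$. Learning a model with $q\ge2$, when $q$ is unknown, requires telling these laws apart.

**Theorem 3.** Suppose $c\Lambda<1$.

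(a) There is a constant $C$ such that every sequence of polynomials $F$ of degree $o(N)$ in the entries of $A$ satisfies $(\mathbb E F)^2\le C\,\mathbb E_0F^2$ for large $N$.

(b) Suppose the groups are the elements of $\{\pm1\}^k$, with equal sizes, and

$$c_{ab}=d\,(1+a^\top\Gamma b), \tag{4}$$

where $\Gamma$ is a real matrix whose entries have absolute sum at most one. Then any events whose $\mathbb P_0$-probability tends to zero also have $\mathbb P$-probability tending to zero.

Part (a) is the usual low-degree evidence of hardness and does not rule out all efficient algorithms. Part (b) is unconditional. An estimator that reports one group on Erdős–Rényi networks also reports one group on (4).

In (4) we have $T=\Gamma\oplus0$, so $\Lambda=\Lambda(\Gamma)$. Suppose $\Gamma$ and $\Gamma^\top$ have no common invariant subspace other than $0$ and $\mathbb R^k$. Then for $c\Lambda>1$ all coordinates lie in $\mathcal U$, and the model is fully visible. For these models, $c\Lambda=1$ is the exact threshold for learning, with or without limits on computation.

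For example, four groups with $c_{ab}=d(1+\lambda a_1b_2)$ have the threshold $c\lambda^2=2$. The formula for commuting matrices would give $c\lambda^2=1$. The Kesten–Stigum threshold of the undirected projection is $c\lambda^2=4$. All eigenvalues of $T$ are zero.

*The algorithm.* Set

$$\epsilon=\frac1{\log N},\quad \ell=\lfloor\sqrt{\log N}\rfloor,\quad \tau=e^{(\log N)^{1/3}},\quad \alpha=e^{-(\log N)^{2/5}},\quad s=\lfloor\log\log N\rfloor .$$

Send each link independently to $A^1$, $A^2$ or $A^3$, with probability $\epsilon$ each, and otherwise to $A^0$. If a step below is undefined, its output is arbitrary.

**Step 1: path features.** Let $\mathcal W$ consist of the nonzero square integer matrices whose size and absolute entries are at most $(\log\log N)^{1/3}$, each rescaled so that $2\Lambda(W)=1$. For large $N$ there are at most $\log N$ of them.

A path may follow ($+$) or oppose ($-$) each of its links, and so defines a word. Let $\hat d$ be the number of links of $A^0$ divided by $N$, and put

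$$Y_W(i,j)=\hat d^{-\ell/2}\sum_{\text{paths}}W_{\text{word of the path}} .$$

The sum runs over the self-avoiding paths of length $\ell$ from $i$ to $j$ in $A^0$. Let $Y$ be the matrix whose $i$-th row lists all entries of $Y_W(i,j)$, for all $W$ and $j$, followed by a last entry $\tau/\sqrt N$. Put

$$Z=YY^\top,\qquad P=Z(Z+\tau I)^{-1},\qquad D=\operatorname{diag}\big(\mathbf 1\{Z_{ii}\le\sqrt\tau\}\big).$$

**Step 2: node scores.** Let $B=PDA^1DP$. Let $\Pi$ be the spectral projector of $BB^\top+B^\top B$ on its eigenvalues above $\tau^{-1/8}$. Draw a standard Gaussian vector $\gamma$. Obtain $y\in\mathbb R^N$ by clipping the entries of $\sqrt N\,\Pi\gamma$ to $[-\tau,\tau]$.

**Step 3: parameters.** A *pattern* is a finite rooted tree with directed edges, in which some non-root leaves are marked. Write $H\cdot H'$ for two patterns glued at their roots. Write $H\to H'$ for the pattern obtained by adding an edge from the root of $H$ to the root of $H'$, keeping the root of $H$. The one-node pattern is $\bullet$.

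For a pattern $H$ and a node $i$, consider the injective, direction-preserving embeddings of $H$ in $A^2$ that send the root to $i$. Weight each by the product of the scores $y_j$ at the marked leaves, and let $\operatorname{cnt}_H(i)$ be the total weight. Put $[H]=\frac1N\sum_i\operatorname{cnt}_H(i)$.

Let $\mathcal H$ be the set of patterns with at most $s$ edges, and let $\gamma'\in\mathbb R^{\mathcal H}$ be standard Gaussian. Form the $\mathcal H\times\mathcal H$ matrices

$$\hat G_{HH'}=[H\cdot H'],\qquad \hat J_{HH'}=[H\to H'],\qquad \hat L_{HH'}=\sum_{H''\in\mathcal H}\gamma'_{H''}[H\cdot H'\cdot H''].$$

Let $\hat q$ be the number of eigenvalues of $\hat G$ above $\tau^{-1/8}$. Let the columns of $V$ be the corresponding orthonormal eigenvectors, each divided by the square root of its eigenvalue. Let $z_1,\dots,z_{\hat q}$ be orthonormal eigenvectors of $V^\top\hat LV$. Set

$$\beta_a=(\hat GVz_a)_\bullet\,Vz_a,\qquad \hat n_a=\beta_a^\top\hat G\beta_a,\qquad \hat c_{ab}=\frac{\beta_a^\top\hat J\beta_b}{\epsilon\,\hat n_a\hat n_b}. \tag{5}$$

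**Step 4: assignments.** Put $\xi_a(i)=\sum_H\beta_a(H)\operatorname{cnt}_H(i)$, with the counts now taken in $A^3$. Give node $i$ the hint $a$ with probability

$$\frac1{\hat q}+\alpha\Big(\xi_a(i)-\frac1{\hat q}\sum_b\xi_b(i)\Big). \tag{6}$$

Replace the entries of $\hat{\mathbf c}$ below $N^{-1/4}$ by zero. For each $i$, run BP on its ball of radius $2\ell$ in $A^0$, using the estimated parameters and treating the hints as $\alpha$-hints. Add independent uniform noise on $[0,\epsilon]$ to each entry of the marginal at $i$. Let $\hat t_i$ be the label with the largest result.

*Why it works.* The list $\mathcal W$ eventually contains good weights for every unstable mode. We need not know which ones are good, because the others add little to the trace of $P$. That trace is at most $N\tau^{-1+o(1)}$, far less than the number of withheld links. So $A^1$ is too sparse to be useful alone, but it concentrates once it is compressed by $P$.

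Conditionally on the labels, different branches of a pattern behave independently. Gluing patterns therefore multiplies functions of the label, while adding an edge applies $K_\pm$. This is how the counts reach all of $\mathcal A$.

Theorem 1 is proved in Appendices A–D, and Theorem 3 in Appendix E.

## IV. CONCLUSIONS

For generic balanced block models, directed or not, the threshold at which the first mode becomes unstable is already enough to learn the whole model efficiently. The number of groups can be found even when it is much larger than the number of spectral outliers. For the irreducible models of the form (4), no method succeeds below this threshold.

The result is asymptotic, and the scales in the algorithm were chosen for the proof. We have not analysed expectation-maximization itself. We also do not claim that groups merged in the visible model can never be separated. After BP has found the visible groups, a second instability may split them. Determining what can be learned in these non-generic models remains open.

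## Appendix A: Local Estimates

The constants $C,\delta>0$ depend only on the model and may change from line to line. We write $X\lesssim x$ if $X\le\tau^{o(1)}x$ with high probability. We will use three comparisons of scales:

- $(\log N)^{Cs}=\tau^{o(1)}$;
- $\tau^{Cs}\ll1/\alpha\ll e^{\delta\ell}$;
- $(\log N)^{C\ell}=N^{o(1)}$.

Given the labels, we may treat $A^0,\dots,A^3$ as independent. This changes the law at each ordered pair by $O(\epsilon/N^2)$, and hence the whole law by $O(\epsilon)$ in total variation.

Put $d_0=(1-3\epsilon)d$. Then $(\hat d/d_0)^\ell\to1$ in probability. From now on, "the tree" is the tree of Section II with affinities $(1-3\epsilon)\mathbf c$.

**Lemma 4.** Let $\Psi$ be a function of a rooted, labelled, directed ball of radius at most $2\ell$. Suppose that $|\Psi|\le N^{o(1)}$ on balls of maximum degree at most $\log N$, and that $\mathbb E_{\rm tree}\Psi^2\le N^{o(1)}$. Then, with probability at least $1-N^{-1/4+o(1)}$, the average of $\Psi$ over the balls of $A^0$ equals $\mathbb E_{\rm tree}\Psi+o(1)$.

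*Proof.* Except with probability $N^{-\omega(1)}$, all degrees are at most $\log N$, both in the network and in the first $2\ell$ generations of the tree. Set $\Psi=0$ on the other balls. By Cauchy–Schwarz this changes its mean on the tree by $N^{-\omega(1)}$. The remaining balls have $N^{o(1)}$ nodes.

Condition on labels whose group fractions are within $N^{-1/2}\log N$ of $\mathbf n$. This also fails only with probability $N^{-\omega(1)}$. Explore the balls of two uniformly random nodes breadth first. Each step replaces binomial offspring by the Poisson offspring of the tree, at a cost of $N^{-1/2+o(1)}$ in total variation. The explorations meet or close a cycle with probability $N^{-1+o(1)}$.

The two balls are therefore within $N^{-1/2+o(1)}$ of two independent trees. The average of $\Psi$ has bias and variance at most $N^{-1/2+o(1)}$. Apply Chebyshev's inequality with deviation $N^{-1/8}$. ∎

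We apply this lemma to $O(\log N)$ functions that are linear or quadratic in weighted path sums. Its hypotheses hold because $\|W\|\le1$ for $W\in\mathcal W$, and because the size of generation $\ell$ has fourth moment at most $C^\ell$.

The next lemma is the Kesten–Stigum second moment calculation with matrix weights.

**Lemma 5.** Let $W$ be $k\times k$ with $2\Lambda(W)=1$. Let the nodes $v$ of depth $\ell$ in the tree carry matrices $F_v$ with $k$ rows. Assume these are independent given the labelled tree, with laws depending only on $t_v$, with means $F(t_v)$, and with $\|F_v\|_F\le b$. Write $w(v)$ for the word from the root to $v$, and put

$$\Sigma=\sum_vW_{w(v)}F_v,\qquad M_r=d_0^{\,r}\sum_{|w|=r}W_w\,K_wF,$$

where $K_w$ acts entrywise. Given the root label $a$, the mean of $\Sigma$ is $M_\ell(a)$, and

$$d_0^{-\ell}\,\mathbb E\|\Sigma\|_F^2\le k\Big(b^2+\sum_{r=1}^{\ell}d_0^{-r}\max_{a'}\|M_r(a')\|_F^2\Big). \tag{7}$$

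*Proof.* The formula for the mean follows by induction on the depth. Expand $\|\Sigma\|_F^2$ over ordered pairs of nodes, and group the pairs by their last common ancestor $u$.

Suppose $u$ has depth $\ell-r$ with $r\ge1$. Its pairs pass through distinct children of $u$. Since the children form a Poisson process, their expected contribution is $\|W_{w(u)}M_r(t_u)\|_F^2$. A node $u$ of depth $\ell$ contributes at most $\|W_{w(u)}\|_F^2\,b^2$.

By (1), the expected number of nodes with word $w$ is $d_0^{|w|}$. By (3), the sum of $\|W_w\|_F^2$ over the words of any given length is at most $k$. Summing over $r$ gives (7). ∎

Fixed members of $\mathcal W$ suffice to reach all unstable modes.

**Lemma 6.** The mean-zero part of $\mathcal U$ is spanned by the coordinates of finitely many vector-valued functions $F$ of the label, each satisfying

$$W_+K_+F+W_-K_-F=\mu F,\qquad d\mu^2>1, \tag{8}$$

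for some $\mu>0$ and some rescaled integer matrix $W$ with $2\Lambda(W)=1$.

*Proof.* Since $K_\pm$ are adjoint, this space is an orthogonal sum of minimal subspaces invariant under both. Let $E$ be one of them. Let $\phi$ be the column vector of an orthonormal basis of $E$, and let $T_E$ be the matrix of $K_+$ in that basis. Thus $K_+\phi=T_E^\top\phi$ and $K_-\phi=T_E\phi$.

Put $\mu_0^2=2\Lambda(T_E)$. Since $E$ is not contained in $\mathcal S$, (3) gives $d\mu_0^2>1$. For $F=X\phi$, the equation in (8) becomes

$$\mathcal L_W(X):=WXT_E^\top+W^\top XT_E=\mu X .$$

The operator $\mathcal L_W$ is self-adjoint for every $W$.

First take $W_0=T_E/\mu_0$. Then $\mathcal L_{W_0}$ preserves the cone of positive semidefinite matrices, and by (3) its spectral radius on symmetric matrices is $\mu_0$. The Perron–Frobenius theorem for cones gives a nonzero $X_0\succeq0$ with eigenvalue $\mu_0$. For every vector $z$,

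$$\mu_0^2\,z^\top X_0z=(T_E^\top z)^\top X_0(T_E^\top z)+(T_Ez)^\top X_0(T_Ez).$$

So the kernel of $X_0$ is invariant under $T_E$ and $T_E^\top$. By minimality of $E$, the matrix $X_0$ is invertible.

Now choose a rescaled integer matrix $W$ close to $W_0$. Project $X_0$ on the eigenspaces of $\mathcal L_W$ with eigenvalues near $\mu_0$. If $W$ is close enough, all these eigenvalues satisfy $d\mu^2>1$ and the projection is still invertible. It is a sum of eigenmatrices $X$, so the coordinates of the corresponding functions $X\phi$ span $E$. ∎

For $F$ as in (8) we have $M_r=(d_0\mu)^rF$. Moreover $d_0\mu^2\ge1+\delta$ for large $N$. Lemma 5 then gives, for every $b=O(1/\alpha)$,

$$\mathbb E\big[(d_0\mu)^{-\ell}\Sigma\mid t_{\rm root}=a\big]=F(a),\qquad \mathbb E\big\|(d_0\mu)^{-\ell}\Sigma\big\|^2\le C. \tag{9}$$

## Appendix B: Finding the Unstable Modes

Lift a function of the label to $\mathbb R^N$ by $(\iota f)_i=f(t_i)/\sqrt N$. With high probability $\|\iota\|\le2$. Note that $0\preceq P\preceq I$ and $P\preceq Z/\tau$.

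**Lemma 7.** With high probability:

(a) $\|(I-D)\iota\|\lesssim\tau^{-1/4}$;

(b) $\|P\iota g\|\lesssim\tau^{-1/2}\|g\|$ for all $g\in\mathcal S$;

(c) $\langle\iota f,P\iota f\rangle\ge\delta\|f\|^2$ for all $f\in\mathcal U$.

*Proof.* We may replace $\hat d$ by $d_0$, at the cost of factors $1+o(1)$.

(a) On the tree, $\sum_j\|Y_W(i,j)\|_F^2$ has mean $\sum_w\|W_w\|_F^2\le k$. Lemma 4 gives $\operatorname{tr}Z\lesssim N$. Hence the number of nodes with $D_{ii}=0$ is $\lesssim N\tau^{-1/2}$, which proves (a).

(b) It suffices to treat a fixed basis of $\mathcal S$. Reversing paths shows that $Y_W(i,j)^\top=Y_W(j,i)$. Therefore

$$\|Y^\top\iota g\|^2=\sum_{W}\frac1N\sum_j\Big\|\sum_iY_W(j,i)\,g(t_i)\Big\|_F^2+\tau^2\Big(\frac1N\sum_ig(t_i)\Big)^2 .$$

The last term is $o(1)$, because $g$ has mean zero. Apply Lemma 5 with $F=gI$. By Cauchy–Schwarz and the stability of $g$,

$$d_0^{-r}\|M_r(a)\|_F^2\le\Big(\sum_{|w|=r}\|W_w\|_F^2\Big)\Big(d^r\sum_{|w|=r}(K_wg)(a)^2\Big)\le Ck .$$

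By Lemma 4, each $W$ contributes at most $Ck^2\ell$. So $\|Y^\top\iota g\|^2\lesssim1$. Now use $P^2\preceq P\preceq YY^\top/\tau$.

(c) We have $P=Y(Y^\top Y+\tau I)^{-1}Y^\top$. Hence, for all vectors $x$ and $h$,

$$\langle x,Yh\rangle^2\le\langle x,Px\rangle\,\big(\|Yh\|^2+\tau\|h\|^2\big). \tag{10}$$

Take $(F,W,\mu)$ from Lemma 6, and a coordinate $F_\kappa$. For large $N$ we have $W\in\mathcal W$. For every $j$ and $\kappa'$, give $h$ the value

$$N^{-1/2}(\sqrt{d_0}\,\mu)^{-\ell}F_{\kappa'}(t_j)$$

in the column of $Y$ that holds the $(\kappa,\kappa')$ entry of $Y_W(\cdot,j)$. Set its other entries to zero.

Then $\sqrt N\,(Yh)_i$ is the $\kappa$-th coordinate of the normalized path sum in (9), rooted at $i$. By (9) and Lemma 4,

$$\iota^*Yh\to F_\kappa,\qquad \|Yh\|^2\le C,\qquad \tau\|h\|^2\le C\tau\,(d_0\mu^2)^{-\ell}\to0 .$$

For the constant function, give $h$ the value $1/\tau$ in the last column only. Then $Yh=\iota1$ and $\tau\|h\|^2=1/\tau$.

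The finitely many limits of $\iota^*Yh$ span $\mathcal U$. So for every $f\in\mathcal U$, one of these vectors $h$ satisfies $|\langle\iota f,Yh\rangle|\ge\delta\|f\|$. Inequality (10) gives (c). ∎

Define the group means of the scores by

$$m(a)=\frac1{Nn_a}\sum_{i:\,t_i=a}y_i .$$

Let $\bar m$ be the orthogonal projection of $m$ on $\mathcal U$. Say that $\mathcal U$ *separates* $a$ and $b$ if $f(a)\ne f(b)$ for some $f\in\mathcal U$.

**Lemma 8.** With high probability $\|m-\bar m\|\lesssim\tau^{-1/4}$ and $\|\bar m\|_\infty\le\log N$. Moreover $|\bar m(a)-\bar m(b)|\ge1/\log N$ whenever $\mathcal U$ separates $a$ and $b$.

*Proof.* Condition on the labels and on $A^0$. Let $p_i$ be the columns of $PD$. Then $\|p_i\|^2\le D_{ii}Z_{ii}/\tau\le\tau^{-1/2}$ and $\sum_ip_ip_i^\top\preceq I$. We have

$$B-\mathbb EB=\sum_{i\ne j}(A^1_{ij}-\mathbb EA^1_{ij})\,p_ip_j^\top .$$

We use the matrix Bernstein inequality [25]. Let $X_e$ be independent centred $N\times N$ matrices of norm at most $b$, such that $\sum\mathbb EX_eX_e^\top$ and $\sum\mathbb EX_e^\top X_e$ have norm at most $v$. Then

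$$\mathbb P\Big(\Big\|\sum X_e\Big\|\ge x\Big)\le2N\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).$$

Here $b=\tau^{-1/2}$ and $v\le C\tau^{-1/2}$. So $\|B-\mathbb EB\|\lesssim\tau^{-1/4}$.

Up to diagonal entries of order $1/N$, we have $\mathbb EA^1=\epsilon d\,\iota K_+\iota^*$. Let $R$ be the restriction of $PD\iota$ to $\mathcal U$. Since $K_+$ preserves both $\mathcal U$ and $\mathcal S$, Lemma 7(a,b) gives

$$\|B-B_0\|\lesssim\tau^{-1/4},\qquad B_0=\epsilon d\,RK_+R^* .$$

By Lemma 7(a,c), $\langle\iota f,Rf\rangle\ge\delta\|f\|^2$ on $\mathcal U$. In particular, the singular values of $R$ lie between a positive constant and $2$.

A function killed by both $K_+$ and $K_-$ has mean zero and is stable. Therefore

$$K_+K_-+K_-K_+\ \text{ is positive definite on }\mathcal U. \tag{11}$$

It follows that $B_0B_0^\top+B_0^\top B_0$ has range $R\,\mathcal U$, and that its nonzero eigenvalues lie in $[\delta\epsilon^2,C\epsilon^2]$. Let $\Pi_0$ be the projector on this range. By the Davis–Kahan theorem, perturbing a symmetric matrix by much less than a spectral gap moves the corresponding projector by at most a constant times their ratio. Thus $\|\Pi-\Pi_0\|\lesssim\tau^{-1/4}$.

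For $f\in\mathcal U$ we have $\|\Pi_0\iota f\|\ge\langle\iota f,Rf\rangle/\|Rf\|$. For $g\in\mathcal S$ and $f\in\mathcal U$ we have $|\langle\iota g,Rf\rangle|\le2\|P\iota g\|\|f\|$. Consequently

$$\|\Pi\iota f\|\ge\delta\|f\|\quad(f\in\mathcal U),\qquad \|\Pi\iota g\|\lesssim\tau^{-1/4}\|g\|\quad(g\in\mathcal S).$$

Before clipping, $\langle m,f\rangle=\langle\gamma,\Pi\iota f\rangle$ for every function $f$. This is a centred Gaussian with standard deviation $\|\Pi\iota f\|$, which gives the first two claims. If $\mathcal U$ separates $a$ and $b$, then $\bar m(a)-\bar m(b)=\langle m,f\rangle$ for a fixed nonzero $f\in\mathcal U$. This Gaussian exceeds $2/\log N$ in absolute value with high probability.

Finally, $\Pi$ has rank at most $q$, so clipping changes $m$ by at most $C\|\Pi\gamma\|^2/\tau\lesssim\tau^{-1}$. ∎

## Appendix C: Inference of the Parameters

For a function $f$ of the label and a pattern $H$, define $\varphi_H[f]$ from the leaves up. A marked leaf carries $f$. Every other node carries the product, over its children, of $K_\pm$ applied to the function of the child. The sign is the direction of the edge, and an empty product is $1$. Then $\varphi_H[f]$ is the function carried by the root. The span of these functions is closed under products and under $K_\pm$.

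**Lemma 9.** If $f\in\mathcal U$, every $\varphi_H[f]$ lies in $\mathcal A$. There is also a finite set $\mathcal H_0$ of patterns, depending only on the model, with the following property. Let $\rho\ge2$ and $f\in\mathcal U$. Suppose $\|f\|_\infty\le\rho$, and $|f(a)-f(b)|\ge1/\rho$ whenever $\mathcal U$ separates $a$ and $b$. Then the indicator of each visible class is a linear combination of the $\varphi_H[f]$ with $H\in\mathcal H_0$, with coefficients bounded by $\rho^C$.

*Proof.* The first claim follows from the definition of $\mathcal A$.

By (11) and the Cayley–Hamilton theorem, the identity on $\mathcal U$ is a polynomial in $K_+K_-+K_-K_+$ without constant term. So $f$ is a fixed linear combination of functions $K_wf$ with $|w|\ge1$. These are the functions of paths with a marked end.

Partition the groups into sets that $\mathcal U$ does not separate. By Lagrange interpolation, the indicator of each such set is a polynomial in $f$ of degree less than $q$, with coefficients bounded by $\rho^C$. The span of these indicators contains $\mathcal U$. Hence the indicator of each visible class is obtained from them by a fixed finite sequence of linear combinations, products and applications of $K_\pm$. Expanding this expression proves the lemma. ∎

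*The counts.* Write $|H|$ for the number of edges, and put $\phi_H[f]=(\epsilon d)^{|H|}\varphi_H[f]$. Condition on the labels and on $y$. For $|H|\le3s$,

$$\mathbb E\operatorname{cnt}_H(i)=\phi_H[m](t_i)+O(N^{-1/2+o(1)}). \tag{12}$$

To see this, first drop injectivity from the sum of products of link probabilities. Since $|y_j|\le\tau$, this costs $N^{-1+o(1)}$. Then sum from the leaves up, replacing the empirical group fractions by $n_a$.

Two embeddings are independent unless they share a link. In that case their union is connected, so it has $v$ nodes and at least $v-1$ links, for some $v\le6s+2$. There are $N^{o(1)}$ ways in which they can overlap. Each contributes at most $N^v(C/N)^{v-1}\tau^{6s}=N^{1+o(1)}$ to the variance of $N[H]$.

There are at most $C^s=(\log N)^{O(1)}$ patterns to consider. So with high probability, for all of them,

$$[H]=\langle\phi_H[m],1\rangle+O(N^{-1/2+o(1)}). \tag{13}$$

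*The moment matrices.* By Lemma 8, $\|\phi_H[m]-\phi_H[\bar m]\|\lesssim\tau^{-1/4}$ uniformly over $|H|\le3s$. We treat two cases together.

- If the model is fully visible, put $\phi_H=\phi_H[m]$ and $\eta=N^{-1/2+o(1)}$.
- Otherwise, put $\phi_H=\phi_H[\bar m]$ and $\eta=\tau^{-1/4}$.

In both cases $\Phi z=\sum_{H\in\mathcal H}z_H\phi_H$ maps $\mathbb R^{\mathcal H}$ into $\mathcal A$. By Lemmas 8 and 9 it is onto, and its $\dim\mathcal A$ nonzero singular values lie between $\tau^{-o(1)}$ and $\tau^{o(1)}$. In the first case we use that replacing $\bar m$ by $m$ changes $\Phi$ by $\lesssim\tau^{-1/4}$.

Let $\psi=\Phi\gamma'$, which we also regard as a multiplication operator on $\mathcal A$. By (13),

$$\|\hat G-\Phi^*\Phi\|+\|\hat J-\epsilon d\,\Phi^*K_+\Phi\|+\|\hat L-\Phi^*\psi\Phi\|\lesssim\eta. \tag{14}$$

Weyl's inequality gives $\hat q=\dim\mathcal A$ and $\|V\|\lesssim1$. Since $V^\top\hat GV=I$, the map $\Phi V$ is within $\lesssim\eta$ of an isometry $O$ from $\mathbb R^{\hat q}$ onto $\mathcal A$. Hence

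$$\|V^\top\hat LV-O^*\psi O\|\lesssim\eta .$$

*Reading off the parameters.* Multiplication by $\psi$ has the orthonormal eigenvectors $\mathbf 1_I/\sqrt{\bar n_I}$, one for each visible class, with eigenvalues $\psi(I)$. For $I\ne I'$, the difference $\psi(I)-\psi(I')$ is a centred Gaussian with standard deviation

$$\big\|\Phi^*(\mathbf 1_I/\bar n_I-\mathbf 1_{I'}/\bar n_{I'})\big\|\ge\tau^{-o(1)} .$$

So with high probability all eigenvalue gaps are at least $\tau^{-o(1)}$. By Davis–Kahan there is a bijection $a\mapsto I(a)$ such that $\Phi Vz_a$ is within $\lesssim\eta$ of $\pm\mathbf 1_{I(a)}/\sqrt{\bar n_{I(a)}}$.

Since $\phi_\bullet=1$, the number $(\hat GVz_a)_\bullet$ is within $\lesssim\eta$ of $\pm\sqrt{\bar n_{I(a)}}$, with the same sign. Therefore

$$\|\Phi\beta_a-\mathbf 1_{I(a)}\|\lesssim\eta,\qquad\|\beta_a\|\lesssim1. \tag{15}$$

Finally, $\langle\mathbf 1_I,\mathbf 1_I\rangle=\bar n_I$ and $d\langle\mathbf 1_I,K_+\mathbf 1_{I'}\rangle=\bar n_I\bar n_{I'}\bar c_{II'}$. By (14) and (15), the estimates (5) have errors $\lesssim\eta$. This proves parts 1 and 2 of Theorem 1.

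## Appendix D: Inference of the Assignments

Assume that the model is fully visible, and relabel the estimated groups as in (15).

*The hints have the right law.* Condition on the labels and on Steps 1–3. When all degrees are at most $\log N$, we have $|\xi_a(i)|\le\tau^{Cs}\ll1/\alpha$, so (6) is a probability distribution. Larger degrees contribute $N^{-\omega(1)}$ to the means below.

By (12), applied to $A^3$, and by (15),

$$\mathbb E\,\xi_a(i)=\mathbf 1\{t_i=a\}+O(N^{-1/2+o(1)}).$$

So each hint is within $N^{-1/2+o(1)}$ of an $\alpha$-hint in total variation.

The hint at $i$ depends only on its ball of radius $s$ in $A^3$ and on private randomness. Given any $N^{o(1)}$ nodes, we can couple their balls with balls taken in independent copies of $A^3$. The coupling fails only when two explorations meet, which has probability $N^{-1+o(1)}$. The hints at these nodes are thus within $o(1)$ of independent $\alpha$-hints.

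Combine this with the coupling in Lemma 4. The balls of radius $2\ell$ in $A^0$ around two random nodes, with their labels and hints, are within $o(1)$ of two independent trees with $\alpha$-hints.

*The estimated parameters are accurate enough.* On a tree with hints $\chi_u$, condition (1) shows that the posterior of the labels is proportional to

$$\prod_un_{t_u}\Big(\frac{1-\alpha}q+\alpha\mathbf 1\{\chi_u=t_u\}\Big)\prod_{u\to v}c_{t_ut_v}.$$

Step 4 identifies the zero affinities exactly. All other parameters have relative error $N^{-1/2+o(1)}$, and there are $N^{o(1)}$ factors. So the computed marginal is within $N^{-1/2+o(1)}$ of the exact one.

Because of the added noise, the two marginals lead to the same decision with probability $1-o(1)$. The noise itself costs at most $\epsilon$ in accuracy. By the independence of the two balls, the fraction of correct assignments is $p_{2\ell}((1-3\epsilon)\mathbf c,\alpha)+o(1)$ with high probability.

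It remains to show that these very weak hints are as good as hints of a fixed strength.

**Lemma 10.** For every $\theta\in(0,1)$ there is $\alpha_0>0$ such that, for every fixed $r$ and all large $N$,

$$p_{2\ell}((1-3\epsilon)\mathbf c,\alpha)\ge p_r(\theta\mathbf c,\alpha_0).$$

*Proof.* Call a function $f$ *estimable* if some statistic of the tree and its hints, up to depth $\ell+O(1)$, has conditional mean $f(t_{\rm root})$ and second moment bounded in $N$.

Every function in $\mathcal U$ is estimable. Constants clearly are. For $F$ as in Lemma 6, apply (9) with

$$F_v=\frac1\alpha\Big(F(\chi_v)-\frac{1-\alpha}q\sum_aF(a)\Big),$$

which has mean $F(t_v)$ and norm $O(1/\alpha)$.

Next suppose $f_1,\dots,f_k$ are estimable, and fix directions $\sigma_1,\dots,\sigma_k$. Sum, over ordered tuples of distinct children with these directions, the product of the statistics computed in their subtrees. By the Poisson moment formula, this sum has conditional mean $d_0^k\prod_jK_{\sigma_j}f_j$. Its second moment is bounded, since each child appears at most twice in any term of the square. So $\prod_jK_{\sigma_j}f_j$ is estimable. This remains true if each child of the root is retained only with a fixed probability bounded away from zero.

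Choose a fixed $f\in\mathcal U$ that separates all pairs separated by $\mathcal U$. By induction every $\varphi_H[f]$ is estimable, also from a thinned set of children. By Lemma 9, so is the indicator of every group.

Colour each edge red with probability $\theta/(1-3\epsilon)$, and blue otherwise. The red component of the root is the tree of the model $\theta\mathbf c$. For each of its nodes $u$ up to depth $r$, use the blue children of $u$ and their full subtrees. They give a vector $\zeta(u)\in\mathbb R^q$ with mean the unit vector $e_{t_u}$ and with bounded second moment. These vectors are independent given the labelled red component, and for large $N$ they use depth at most $2\ell$.

Truncate $\zeta(u)$ at a large constant. Its matrix of conditional means is then close to the identity. Multiplying by the inverse of that matrix gives a uniformly bounded vector with mean exactly $e_{t_u}$. Formula (6), with a small constant $\alpha_0$ in place of $\alpha$, turns this vector into an exact $\alpha_0$-hint.

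We have thus simulated the red tree of depth $r$ with independent $\alpha_0$-hints, where $\alpha_0$ depends on neither $r$ nor $N$. ∎

Taking suprema over $r$ and $\theta$ proves the first claim in part 3 of Theorem 1. For equal groups, the case $r=0$ gives accuracy at least $\alpha_0+(1-\alpha_0)/q-o(1)$, which proves the second.

*Running time.* This paragraph applies to every balanced model. With high probability all degrees are at most $\log N$. Enumerating paths and patterns, and running BP, then cost $N^{o(1)}$ per node.

The matrix $Y$ has $N^{1+o(1)}$ nonzero entries and norm $N^{o(1)}$. So an iterative solver applies $P$ to a vector, to any inverse polynomial accuracy, in $N^{1+o(1)}$ operations. By the proof of Lemma 8, the spectrum of $E=BB^\top+B^\top B$ lies in $[0,\tau^{-1/5}]\cup[\tau^{-1/10},1]$. Hence

$$\Big\|\Pi-\big(I-(I-E)^{\lceil\tau^{1/8}\rceil}\big)^{\lceil\log N\rceil}\Big\|=N^{-\omega(1)} .$$

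Thus $y$ can be computed to accuracy $N^{-10}$ in $N^{1+o(1)}$ operations, and such an error does not affect any estimate above. The remaining matrices have polylogarithmic size. This completes the proof of Theorem 1. ∎

## Appendix E: Below the Threshold

Let $\phi$ be the column vector of the orthonormal basis used to define $T$. Then

$$g(a,b):=\frac{c_{ab}}d-1=\phi(a)^\top T\phi(b).$$

Take two independent labellings $t,t'$, and put

$$\Omega=\frac1{\sqrt N}\sum_i\phi(t_i)\phi(t_i')^\top,\qquad \Xi=\frac d{N-d}\sum_{i,j}g(t_i,t_j)\,g(t'_i,t'_j).$$

Then $\Xi=\frac{dN}{N-d}\operatorname{tr}(\Omega^\top T\Omega T^\top)$. This trace is half the quadratic form of $X\mapsto TXT^\top+T^\top XT$ at $\Omega$. Fix $\rho\in(c\Lambda,1)$. For large $N$,

$$|\Xi|\le\frac\rho2\,\|\Omega\|_F^2. \tag{16}$$

*Proof of Theorem 3(a).* Expand $F$ in products of centred and normalized link indicators, which are orthonormal under $\mathbb P_0$. If $F$ has degree at most $\Delta$, Cauchy–Schwarz gives

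$$\frac{(\mathbb EF)^2}{\mathbb E_0F^2}\le\sum_{|S|\le\Delta}\Big(\frac d{N-d}\Big)^{|S|}\Big(\mathbb E\prod_{(i,j)\in S}g(t_i,t_j)\Big)^2\le\mathbb E\sum_{r\le\Delta}\frac{\Xi^r}{r!}.$$

Here $S$ runs over sets of ordered pairs of distinct nodes. The second inequality holds because the expectation of every additional monomial on the right is a square.

The matrix $\Omega$ is a normalized sum of independent, bounded, centred vectors with identity covariance. Fix $\rho'\in(\rho,1)$. Bernstein's inequality, applied on a fine finite net of directions, gives constants $C,\delta$ such that

$$\mathbb P(\|\Omega\|_F>x)\le Ce^{-\rho'x^2/2}\qquad\text{for }x\le\delta\sqrt N .$$

By (16), the event $\|\Omega\|_F\le\delta\sqrt N$ contributes $O(1)$ to the expectation. Its complement has exponentially small probability. On the complement $|\Xi|\le CN$, so the truncated series is at most $(eCN/\Delta)^\Delta=e^{o(N)}$. ∎

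*Proof of Theorem 3(b).* For the model (4), inequality (16) holds with $\phi(a)=a\in\{\pm1\}^k$ and with $\Gamma$ in place of $T$. Choose $\delta>0$ with $\rho(1+\delta)<1$. Let $\mathcal E$ be the event that $\frac1N\sum_it_it_i^\top\preceq(1+\delta)I$. Its probability tends to one. Let $\mathbb P'$ be the law of the network conditioned on $\mathcal E$.

Computing the second moment link by link, and using $1+x\le e^x$, gives

$$\mathbb E_0\Big(\frac{d\mathbb P'}{d\mathbb P_0}\Big)^2\le C\,\mathbb E\big[\mathbf 1\{t'\in\mathcal E\}\,e^{\rho\|\Omega\|_F^2/2}\big].$$

The constant absorbs the conditioning and the diagonal terms of $\Xi$.

Fix $t'\in\mathcal E$. The coordinates of the $t_i$ are independent signs. So for every matrix $X$,

$$\mathbb E_t\,e^{\langle X,\Omega\rangle}\le\exp\Big(\frac1{2N}\sum_i\|Xt_i'\|^2\Big)\le e^{(1+\delta)\|X\|_F^2/2}.$$

Averaging over $X$ with independent centred Gaussian entries of variance $\rho$ gives

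$$\mathbb E_t\,e^{\rho\|\Omega\|_F^2/2}\le\big(1-\rho(1+\delta)\big)^{-k^2/2}.$$

The second moment is therefore bounded. By Cauchy–Schwarz, every event $\mathcal B$ satisfies $\mathbb P(\mathcal B)\le C\sqrt{\mathbb P_0(\mathcal B)}+o(1)$. ∎
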